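\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\tr}{\mathsf{trace}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp lower bounds for the quadratic case of a polynomial positivity question of Collins, Dykema, and Torres-Ayala}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Let $A$ and $B$ be real symmetric $n\times n$ matrices and let $m\geq 4$ be even. We show that the coefficient of $t^2$ in $\tr((A+tB)^m)$ is a sum of $n^2$ squares of polynomials in the entries, and is not a sum of fewer squares even of rational functions. For $n\geq 3$ we determine all of its positive semidefinite Gram matrices. It follows that, for $m=6$ and $n\geq3$, the Gram matrix of Green and Kim has the least possible rank over $\Q$, but not over $\R$.
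\end{abstract}

\section{Introduction}

The following question comes from Collins, Dykema, and Torres-Ayala (see~\cite{CDT}). We state it for real matrices.
\begin{question}\label{question:CDT}
Let $m\geq r\geq 0$ be even. Is the coefficient of $t^r$ in $\tr((A+tB)^m)$ non-negative for all symmetric $n\times n$ matrices $A$ and $B$?
\end{question}
The corresponding assertion for positive semidefinite matrices and arbitrary $m$ and $r$ is the form that Lieb and Seiringer gave in~\cite{LS} to the conjecture of Bessis, Moussa, and Villani~\cite{BMV}, now a theorem of Stahl (see~\cite{Stahl}). Question~\ref{question:CDT} also has a positive answer, by a theorem of Hein\"avaara (see~\cite[Corollary 1.2]{Heinavaara}).

A separate line of work asks for certificates of this positivity. For $r=2$, Lemmas 3.1 and 3.2 of~\cite{CDT} use about $m/4$ Hermitian squares in the non-commuting variables $A$ and $B$. These expand to about $mn^2/4$ squares in the entries $a_{\{i,j\}}$ and $b_{\{i,j\}}$. Klep, McCullough, and Nelson obtain Hermitian squares when $x^m$ is replaced by any convex polynomial (see~\cite{KMN}). Working directly in the entries, Kim, Miller, and Zinnel~\cite{KMZ} treat $(m,r)=(4,2)$, and Green and Kim~\cite{GK} treat $(m,r)=(6,2)$. Their certificates are positive semidefinite integer matrices, whose ranks turn out to be $n^2$ and $\frac12(3n^2+n-2)$, respectively.

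We ask how far these certificates can be shortened. The coefficient of $t^2$ is a positive definite quadratic form in $B$ when $A=I$, so at least $\binom{n+1}{2}$ squares are needed. We know of no better lower bound in the literature. The exact answer is nearly twice as large and does not depend on the degree.

\begin{theorem}\label{theorem:main}
Let $m\geq4$ be even and $n\geq1$. For symmetric $n\times n$ matrices $A$ and $B$, the coefficient of $t^2$ in $\tr((A+tB)^m)$ equals
\begin{equation}\label{equation:sos}
m\sum_{i=1}^n\sum_{j=1}^n T_{ij}^2,
\end{equation}
where the $T_{ij}$ are explicit polynomials in the entries with non-negative real coefficients. This coefficient is not a sum of fewer than $n^2$ squares of real rational functions of the entries, even if $A$ is restricted to be diagonal.
\end{theorem}

Our second theorem lists every polynomial certificate. Write $m=2k+2$, and let $z=z(A,B)$ be the vector of all monomials of $a$-degree $k$ and $b$-degree $1$. By a \emph{Gram matrix} of a polynomial we mean a real positive semidefinite matrix $Q$ for which the polynomial equals $z^TQz$. Let $\mathcal G_k$ be the set of real positive semidefinite matrices $G=(G_{\alpha\beta})_{0\leq\alpha,\beta\leq k}$ with
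\begin{equation}\label{equation:Gk}
G_{\alpha\beta}=G_{k-\alpha,k-\beta}
\qquad\text{and}\qquad
\sum_{\alpha+\beta=j}G_{\alpha\beta}=1\quad(0\leq j\leq 2k).
\end{equation}
Such a matrix commutes with reversal of coordinates. Let $\rho_+$ and $\rho_-$ be its ranks on the $+1$ and $-1$ eigenspaces of the reversal.

\begin{theorem}\label{theorem:classification}
Let $m=2k+2\geq4$ and $n\geq3$. Every Gram matrix of the coefficient of $t^2$ in $\tr((A+tB)^m)$ is obtained, for exactly one $G\in\mathcal G_k$, by expanding both factors of
\begin{equation}\label{equation:all}
\frac m2\sum_{i,j=1}^n\ \sum_{\alpha,\beta=0}^k G_{\alpha\beta}\,(A^\alpha BA^{k-\alpha})_{ij}\,(A^\beta BA^{k-\beta})_{ij}
\end{equation}
in monomials. Conversely, every $G\in\mathcal G_k$ gives a Gram matrix in this way. That matrix is rational if and only if $G$ is, and its rank is
\begin{equation}\label{equation:rank}
(\rho_++\rho_-)\binom n2+\rho_+(n-1)+1.
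\end{equation}
\end{theorem}

No symmetry is assumed of the Gram matrix. Thus, for $r=2$ and $n\geq3$, every sum of squares of polynomials in the commuting variables is a non-commutative certificate up to an orthogonal change of the squares. This lets us say exactly how much can be gained over~\cite{GK}.

\begin{corollary}\label{corollary:ranks}
Let $m\geq4$ be even and $n\geq3$, and consider the Gram matrices of the coefficient of $t^2$ in $\tr((A+tB)^m)$.
\begin{enumerate}
\item[(a)] Exactly $2^{m/2-2}$ of them have rank $n^2$. All others have rank at least $n^2+\binom n2$.
\item[(b)] There is a rational one of rank $n^2$ if and only if $m-1$ is a power of a prime congruent to $3$ modulo~$4$.
\item[(c)] For $m=6$ they form a line segment. The two endpoints are irrational and have rank $n^2$, and all other points have rank $\frac12(3n^2+n-2)$. In particular, no rational Gram matrix has smaller rank than that of Green and Kim.
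\end{enumerate}
\end{corollary}

Section~\ref{section:definitions} defines the objects used in the proofs and gives examples. Section~\ref{section:upper} proves~\eqref{equation:sos} from the classical decomposition of a positive binary form into two squares. Section~\ref{section:lower} proves the lower bound, using the subform theorem of Cassels and Pfister and a reduction to characteristic $2$. Section~\ref{section:classification} shows that every Gram matrix has the form~\eqref{equation:all}. Section~\ref{section:ranks} computes the ranks, and its closing remarks confirm a characteristic polynomial conjectured in~\cite{GK}.

\subsection{Notation for certificates}

Let $p$ be a polynomial of $a$-degree $2k$ and $b$-degree $2$ in every term. A \emph{certificate} for $p$ is a polynomial map $F=(f_1,\dots,f_N)$ with $|F|^2=p$. The terms of highest or lowest degree in a sum of real squares cannot cancel, so each $f_\nu$ is a linear combination of the entries of $z$. The Gram matrix $Q$ of $F$ is defined by
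\[
\langle F(A,B),F(A',B')\rangle=z(A,B)^T\,Q\,z(A',B').
\]
Every Gram matrix of $p$ arises in this way, and its rank is the dimension of the span of $f_1,\dots,f_N$ (see, e.g.,~\cite{CLR,CPSV}). We write $\langle\cdot,\cdot\rangle$ for the inner product of $\R^N$ and $u\cdot v$ for that of $\R^n$.

\section{Definitions of the polynomials and matrices}\label{section:definitions}

From now on, $m=2k+2$ with $k\geq1$. For a binary form $g=\sum_\alpha g_\alpha x^\alpha y^{d-\alpha}$ of degree $d$, put
\[
g[A,B]=\sum_\alpha g_\alpha A^\alpha BA^{d-\alpha}.
\]
In an orthonormal basis in which $A$ is diagonal with entries $a_1,\dots,a_n$ and $B$ has entries $b_{ij}$, the $(i,j)$-entry of $g[A,B]$ is $g(a_i,a_j)b_{ij}$. We abbreviate $M_\alpha=A^\alpha BA^{k-\alpha}$, so that $M_\alpha^T=M_{k-\alpha}$.

\subsection{Definition of $h$ and $p$}

Let
\[
h(x,y)=\sum_{j=0}^{2k}x^jy^{2k-j},\qquad p(A,B)=\tr(B\,h[A,B]).
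\]
The derivative of $\tr((A+tB)^m)$ is $m\,\tr(B(A+tB)^{m-1})$, in which $t$ has coefficient $mp$. Hence the coefficient of $t^2$ in $\tr((A+tB)^m)$ is $\frac m2p$. The factor $\frac m2$ affects neither ranks nor rationality, so we work with $p$. In an orthonormal eigenbasis of $A$,
\begin{equation}\label{equation:diagonal}
p=\sum_{i,j}h(a_i,a_j)b_{ij}^2=(2k+1)\sum_i a_i^{2k}b_{ii}^2+2\sum_{i<j}h(a_i,a_j)b_{ij}^2.
\end{equation}

\subsection{Definition of $T$}

Let $\theta=\pi/(2k+1)$, and set
\[
\omega_\alpha=\prod_{j=1}^{\alpha}\frac{\sin((2j-1)\theta)}{\sin(2j\theta)}\quad(0\leq\alpha\leq k),
\qquad
T=\sum_{\alpha=0}^k\omega_\alpha\sin\!\big((\alpha+\tfrac14)\theta\big)\,M_\alpha.
\]
All of the angles lie in $(0,\pi)$, so the entries of $T$ are polynomials with non-negative coefficients.

\subsection{Definition of $Q(G)$}\label{section:QG}

For $G\in\mathcal G_k$, define $Q(G)$ by
\begin{equation}\label{equation:QG}
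z(A,B)^T\,Q(G)\,z(A',B')=\sum_{\alpha,\beta}G_{\alpha\beta}\,\tr\big(M_\alpha (M'_\beta)^T\big),
\end{equation}
where $M'_\beta$ is formed from $A'$ and $B'$. The matrix described in~\eqref{equation:all} is $\frac m2Q(G)$.

The matrix $Q(G)$ is positive semidefinite because $G$ is. Since $\tr(M_\alpha M_\beta^T)=\tr(BA^{\alpha+\beta}BA^{2k-\alpha-\beta})$, condition~\eqref{equation:Gk} makes $Q(G)$ a Gram matrix of $p$. For $n\geq2$, its entry in row $a_{\{1,1\}}^\alpha a_{\{2,2\}}^{k-\alpha}b_{\{1,2\}}$ and column $a_{\{1,1\}}^\beta a_{\{2,2\}}^{k-\beta}b_{\{1,2\}}$ is
\[
G_{\alpha\beta}+G_{k-\alpha,k-\beta}=2G_{\alpha\beta}.
\]
So the map $G\mapsto Q(G)$, which is linear in $G$, is injective, and $Q(G)$ is rational exactly when $G$ is.

\subsection{Examples for $m=4$ and $m=6$}\label{section:examples}

For $m=4$ we have $T=\sin(\frac{\pi}{12})BA+\sin(\frac{5\pi}{12})AB$. The set $\mathcal G_1$ is a single point, so Theorem~\ref{theorem:classification} says that the Gram matrix in~\cite{KMZ} is the only one when $n\geq3$.

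For $m=6$ we have
\[
T=\sin\!\big(\tfrac{\pi}{20}\big)BA^2+\tfrac{\sqrt5-1}{2\sqrt2}\,ABA+\cos\!\big(\tfrac{\pi}{20}\big)A^2B.
\]
The symmetric solutions of~\eqref{equation:Gk} are
\[
G(s)=\left[\begin{array}{ccc}1&\frac12&s\\[2pt] \frac12&1-2s&\frac12\\[2pt] s&\frac12&1\end{array}\right].
\]
The vector $(1,0,-1)$ has eigenvalue $1-s$. On vectors $(x,y,x)$ the quadratic form is $2(1+s)x^2+2xy+(1-2s)y^2$, whose matrix has trace $3$ and determinant $1-2s-4s^2$. Therefore
\begin{equation}\label{equation:segment}
\mathcal G_2=\Big\{G(s):\ \tfrac{-1-\sqrt5}{4}\leq s\leq\tfrac{-1+\sqrt5}{4}\Big\},
\end{equation}
with $(\rho_+,\rho_-)=(1,1)$ at the endpoints and $(\rho_+,\rho_-)=(2,1)$ elsewhere.

\section{Proof that $n^2$ squares suffice}\label{section:upper}

The number $q=e^{4\ii\theta}$ is a primitive $(2k+1)$th root of unity. Let
\[
\gamma(x)=\prod_{j=1}^k(1-q^jx)=\sum_{\alpha=0}^k\gamma_\alpha x^\alpha .
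\]
The numbers $q^{\pm1},\dots,q^{\pm k}$ are all the $(2k+1)$th roots of unity other than $1$, so $|\gamma(x)|^2=h(x,1)$ for real~$x$. We have $(1-qx)\gamma(qx)=(1-q^{k+1}x)\gamma(x)$ and $q^{k+1}=e^{2\ii\theta}$. Comparing coefficients gives
\[
\gamma_\alpha=\frac{e^{4\ii\alpha\theta}-e^{2\ii\theta}}{e^{4\ii\alpha\theta}-1}\,\gamma_{\alpha-1}
=e^{\ii\theta}\,\frac{\sin((2\alpha-1)\theta)}{\sin(2\alpha\theta)}\,\gamma_{\alpha-1},
\]
and so $\gamma_\alpha=\omega_\alpha e^{\ii\alpha\theta}$. The $j$th and $(k+1-j)$th factors of $\omega_k$ are reciprocal, so $\omega_{k-\alpha}=\omega_\alpha$. Define real forms $g_+$ and $g_-$ by
\[
g_++\ii g_-=e^{-\ii k\theta/2}y^k\gamma(x/y)=\sum_{\alpha=0}^k\omega_\alpha e^{\ii(\alpha-k/2)\theta}x^\alpha y^{k-\alpha}.
\]
Then $g_+^2+g_-^2=h$ and $g_\pm(y,x)=\pm g_\pm(x,y)$. Hence $f=g_++g_-$ satisfies $f(x,y)^2+f(y,x)^2=2h(x,y)$. Computing in an orthonormal eigenbasis of $A$ and using $b_{ij}=b_{ji}$, we get
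\[
\tr\big(f[A,B]\,f[A,B]^T\big)=\sum_{i,j}f(a_i,a_j)^2b_{ij}^2=p.
\]
Finally, $\cos\varphi+\sin\varphi=\sqrt2\sin(\varphi+\frac\pi4)$ and $\frac\pi4=(\frac k2+\frac14)\theta$, so $f[A,B]=\sqrt2\,T$. Thus $\frac m2p$ equals~\eqref{equation:sos}.

\section{Proof that $n^2$ squares are necessary}\label{section:lower}

We regard $p$ as a quadratic form in $B$ over the field of rational functions of $A$. This puts the problem in the setting of sums of squares of linear forms (see~\cite{BLOP}). A quadratic form is \emph{anisotropic} if it vanishes only at the zero vector. Let $I_N$ denote the form $x_1^2+\dots+x_N^2$. We need the following theorem of Cassels and Pfister (see~\cite[Theorem IX.2.8]{Lam}).

\begin{theorem}[Subform theorem]\label{theorem:subform}
Let $K$ be a field of characteristic other than $2$. Let $\psi$ be an anisotropic quadratic form over $K$, and let $\varphi$ be a non-degenerate quadratic form in $d$ variables over $K$. If $\varphi(x_1,\dots,x_d)$ is a value of $\psi$ over $K(x_1,\dots,x_d)$, then $\varphi$ is isometric to an orthogonal summand of $\psi$ over $K$.
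\end{theorem}

The next lemma is standard, and allows us to specialize variables despite the denominators.

\begin{lemma}\label{lemma:specialize}
Let $L$ be a field of rational functions over $\R$. If $f\in L[x]$ is a sum of $N$ squares in $L(x)$, then $f(0)$ is a sum of $N$ squares in $L$.
\end{lemma}
\begin{proof}
Expand the $N$ functions as Laurent series at $x=0$. A non-empty sum of non-zero squares in $L$ is non-zero, so a pole of one of them would give a pole of $f$. Hence all of them can be evaluated at $0$.
\end{proof}

The main point is that the coefficients in~\eqref{equation:diagonal} give a form which remains anisotropic when the constants are complex. To show this we extend the $2$-adic valuation beyond $\Q$, a device familiar from Monsky's work on dissections of the square (see~\cite{Monsky}).

\begin{lemma}\label{lemma:anisotropic}
The quadratic form
\[
\varphi=x_0^2+\sum_{1\leq i<j\leq n}h(a_i,a_j)\,x_{ij}^2
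\]
is anisotropic over $\C(a_1,\dots,a_n)$.
\end{lemma}
\begin{proof}
Suppose not. After clearing denominators, there are $f_0,f_{ij}\in\C[a_1,\dots,a_n]$, not all zero, with
\begin{equation}\label{equation:isotropic}
f_0^2+\sum_{i<j}h(a_i,a_j)f_{ij}^2=0.
\end{equation}
By Chevalley's extension theorem, the $2$-adic valuation of $\Q$ extends to a valuation of $\C$. Its residue field $\kappa$ has characteristic $2$. Among all coefficients of $f_0$ and the $f_{ij}$, choose one of least valuation, and divide all of the polynomials by it. We may then reduce the coefficients to $\kappa$. Since $h$ has integer coefficients, we obtain a solution of~\eqref{equation:isotropic} in $\kappa[a_1,\dots,a_n]$, again not all zero.

In characteristic $2$, every monomial in a square has only even exponents. Fix $i<j$, and collect the monomials of~\eqref{equation:isotropic} in which both $a_i$ and $a_j$ have odd exponent. Only the term indexed by $(i,j)$ contributes, and we find
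\[
\Big(\sum_{s=1}^{k}a_i^{2s-1}a_j^{2k-2s+1}\Big)f_{ij}^2=0.
\]
The first factor is non-zero because $k\geq1$. Thus every $f_{ij}$ is zero, and then so is $f_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theorem:main}]
Suppose $p$ is a sum of $N$ squares of real rational functions. By Lemma~\ref{lemma:specialize}, this remains true after the off-diagonal entries of $A$ are set to zero one at a time. So it is enough to treat diagonal $A$.

Let $K=\R(a_1,\dots,a_n)$. The elements $2$ and $(2k+1)a_i^{2k}$ are squares in $K$. By~\eqref{equation:diagonal}, the quadratic form $p$ in the variables $b_{ij}$ is therefore isometric over $K$ to $I_{n-1}\perp\varphi$, with $\varphi$ as in Lemma~\ref{lemma:anisotropic}. The form $I_N$ is anisotropic over $K$, so Theorem~\ref{theorem:subform} makes $I_{n-1}\perp\varphi$ an orthogonal summand of $I_N$. By Witt cancellation, $\varphi$ is an orthogonal summand of $I_D$, where $D=N-n+1$.

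Now extend scalars to $\C(a_1,\dots,a_n)$. The form $I_D$ vanishes on the span of the vectors $e_{2j-1}+\ii e_{2j}$, which has dimension $\lfloor D/2\rfloor$. By Lemma~\ref{lemma:anisotropic}, this span meets the subspace carrying $\varphi$ only in zero. Hence
\[
1+\binom n2\leq D-\Big\lfloor\frac D2\Big\rfloor\leq\frac{D+1}2 .
\]
This gives $D\geq n^2-n+1$, that is, $N\geq n^2$.
\end{proof}

\section{Proof that every Gram matrix has the form~\eqref{equation:all}}\label{section:classification}

Fix $n\geq3$ and a certificate $F$ for $p$ with values in $\R^N$. We first describe $F$ when $A$ is diagonal in one orthonormal basis, and then compare different bases.

For orthonormal $u,v\in\R^n$, define $c_\alpha(u,v)\in\R^N$ by
\begin{equation}\label{equation:c}
F(x\,uu^T+y\,vv^T,\ uv^T+vu^T)=\sum_{\alpha=0}^kx^\alpha y^{k-\alpha}c_\alpha(u,v).
\end{equation}
These functions are continuous, and $c_\alpha(v,u)=c_{k-\alpha}(u,v)$. We will use several times that the matrices $uv^T$ with $u,v$ orthonormal span the matrices of trace zero. Indeed, a matrix orthogonal to all of them has every non-zero vector as an eigenvector, so it is scalar.

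\subsection{The certificate in one basis}

\begin{lemma}\label{lemma:basis}
Let $u_1,\dots,u_n$ be an orthonormal basis, let $A=\sum_l a_lu_lu_l^T$, and let $i\neq j$. Then
\begin{equation}\label{equation:local}
F(A,u_iu_j^T+u_ju_i^T)=\sum_\alpha a_i^\alpha a_j^{k-\alpha}c_\alpha(u_i,u_j),
\qquad
F(A,u_iu_i^T)=a_i^kF(I,u_iu_i^T).
\end{equation}
Each $c_\alpha(u_i,u_j)$ is orthogonal to $F(I,I)$, and to every $c_\beta(u_{i'},u_{j'})$ with $i'\neq j'$ and $\{i',j'\}\neq\{i,j\}$.
\end{lemma}
\begin{proof}
The map $F$ is linear in $B$. By~\eqref{equation:diagonal}, the vectors $F(A,u_iu_j^T+u_ju_i^T)$ for $i<j$ and the vectors $F(A,u_iu_i^T)$ are mutually orthogonal, with squared lengths $2h(a_i,a_j)$ and $h(a_i,a_i)$, respectively. They are polynomial in $a_1,\dots,a_n$, and a polynomial which is bounded in one variable does not depend on that variable. So in the first vector we may set $a_l=0$ for $l\neq i,j$, and in the second we may set every $a_l$ equal to $a_i$. This proves~\eqref{equation:local}.

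If $\{i,j\}\neq\{i',j'\}$, orthogonality gives
\[
\sum_{\alpha,\beta}a_i^\alpha a_j^{k-\alpha}a_{i'}^\beta a_{j'}^{k-\beta}\,\langle c_\alpha(u_i,u_j),c_\beta(u_{i'},u_{j'})\rangle=0.
\]
Each of the two pairs contains an index missing from the other. So these monomials are distinct, and each inner product is zero. In the same way $c_\alpha(u_i,u_j)$ is orthogonal to each $F(I,u_lu_l^T)$, and hence to their sum $F(I,I)$.
\end{proof}

\subsection{Bilinearity of $c_\alpha$}

Extend $c_\alpha$ continuously to all orthogonal pairs by $c_\alpha(u,v)=|u||v|\,c_\alpha(u/|u|,v/|v|)$, with value $0$ if $u$ or $v$ is zero. For a unit vector $u$ and any $v\in u^\perp$, equation~\eqref{equation:local} gives
\[
F\big(x\,uu^T+y(I-uu^T),\ uv^T+vu^T\big)=\sum_\alpha x^\alpha y^{k-\alpha}c_\alpha(u,v).
\]
The left side is linear in $v$. So $c_\alpha(u,\cdot)$ is linear on $u^\perp$, and by symmetry $c_\alpha(\cdot,v)$ is linear on $v^\perp$. The following lemma is an infinitesimal version of the fundamental theorem of projective geometry.

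\begin{lemma}\label{lemma:bilinear}
Let $n\geq3$, and let $c$ be a continuous real function on the orthogonal pairs in $\R^n$. Suppose $c(u,\cdot)$ is linear on $u^\perp$ for every $u$, and $c(\cdot,v)$ is linear on $v^\perp$ for every $v$. Then $c$ is the restriction of a bilinear form on $\R^n$.
\end{lemma}
\begin{proof}
In this proof, $u_i$, $v_i$, and $x_i$ denote coordinates in the standard basis $e_1,\dots,e_n$. Let $V=e_n^\perp$ and $e=e_1+\dots+e_{n-1}$. We are free to subtract bilinear forms from $c$.

After subtracting $\sum_{i<n}\sum_{j\neq i}c(e_i,e_j)u_iv_j$, we have $c(e_i,\cdot)=0$ for $i<n$. Then $c(e,e_n)=0$, so $c(e,v)=\sum_{i<n}\lambda_iv_i$ on $e^\perp$ for some numbers $\lambda_i$. Subtracting $\sum_{i<n}\lambda_iu_iv_i$ makes $c(e,\cdot)=0$ and preserves $c(e_i,\cdot)=0$.

For $x\in V$, define $\tau(x)\in V$ by
\[
\tau(x)\cdot w=c\big(x+e_n,\ w-(x\cdot w)e_n\big)\qquad(w\in V).
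\]
Suppose $(x'-x)\cdot w=0$. Then $v=w-(x\cdot w)e_n$ is orthogonal to both $x+e_n$ and $x'+e_n$, and
\[
(\tau(x')-\tau(x))\cdot w=c(x'-x,v).
\]
Let $i,j<n$ be distinct. Taking $x'-x=se_j$ and $w=e_i$ shows that the $i$th coordinate of $\tau(x)$ is a function $\tau_i(x_i)$ of $x_i$ alone. Taking $x'-x=se$ and $w=e_i-e_j$ shows that
\[
\tau_i(x_i+s)-\tau_i(x_i)=\tau_j(x_j+s)-\tau_j(x_j).
\]
Since $n-1\geq2$, this common difference depends only on $s$. It is additive and continuous in $s$, so it equals $\lambda s$ for a constant $\lambda$. Thus $\tau(x)=\tau(0)+\lambda x$, which says that
\[
c(u,v)=u_n\,(\tau(0)-\lambda e_n)\cdot v
\]
for all orthogonal pairs with $u_n=1$. The formula extends to $u_n\neq0$ by homogeneity, and to all orthogonal pairs by continuity.
\end{proof}

Applying the lemma to each coordinate of $c_\alpha$, we obtain linear maps $C_\alpha:\R^{n\times n}\to\R^N$ with $C_\alpha(uv^T)=c_\alpha(u,v)$ whenever $u\cdot v=0$. After subtracting $\tr(X)\,C_\alpha(I)/n$ from $C_\alpha(X)$, we may assume that $C_\alpha(I)=0$. Put $d=F(I,I)/n$. By Lemma~\ref{lemma:basis}, the vector $d$ is orthogonal to the image of every $C_\alpha$. Also,
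\begin{equation}\label{equation:d}
|d|^2=\frac{p(I,I)}{n^2}=\frac{2k+1}{n}.
\end{equation}

\begin{lemma}\label{lemma:formula}
For all symmetric $A$ and $B$,
\[
F(A,B)=\frac12\sum_{\alpha=0}^kC_\alpha(M_\alpha)+\tr(A^kB)\,d.
\]
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_n$ be any orthonormal eigenbasis of $A$. If $B=u_iu_j^T+u_ju_i^T$ with $i\neq j$, then $\tr(A^kB)=0$ and
\[
M_\alpha=a_i^\alpha a_j^{k-\alpha}u_iu_j^T+a_j^\alpha a_i^{k-\alpha}u_ju_i^T.
\]
In this case the formula follows from~\eqref{equation:local} and $c_\alpha(u_j,u_i)=c_{k-\alpha}(u_i,u_j)$.

When $A=I$ the basis is arbitrary, so the formula holds for all $B$ of trace zero. It holds at $(I,I)$ by the definition of $d$, and hence at $(I,B)$ for all $B$. For general $A$ and $B=u_iu_i^T$, each side is $a_i^k$ times its value at $(I,B)$. So for every $A$ the two sides agree on a basis of the symmetric matrices $B$.
\end{proof}

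\subsection{The inner products}

\begin{lemma}\label{lemma:inner}
The numbers $G_{\alpha\beta}=\frac12\langle c_\alpha(u,v),c_\beta(u,v)\rangle$ do not depend on the orthonormal pair $(u,v)$, and they form a matrix $G\in\mathcal G_k$. For all matrices $X$ and $Y$ of trace zero,
\begin{equation}\label{equation:inner}
\langle C_\alpha(X),C_\beta(Y)\rangle=2G_{\alpha\beta}\,\tr(XY^T)+2G_{\alpha,k-\beta}\,\tr(XY).
\end{equation}
\end{lemma}
\begin{proof}
Fix a unit vector $u$. By Lemma~\ref{lemma:basis}, the bilinear form $(v,w)\mapsto\langle c_\alpha(u,v),c_\beta(u,w)\rangle$ on $u^\perp$ vanishes when $v\cdot w=0$. It is therefore a multiple of $v\cdot w$. So $\langle c_\alpha(u,v),c_\beta(u,v)\rangle$ is independent of the unit vector $v$ when $u$ is fixed. Since $c_\alpha(u,v)=c_{k-\alpha}(v,u)$, it is also independent of $u$ when $v$ is fixed. As $n\geq3$, any two unit vectors are orthogonal to a common unit vector, so the inner product is constant.

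The matrix $G$ is positive semidefinite by its definition. Exchanging $u$ and $v$ gives the first condition in~\eqref{equation:Gk}. The second holds because~\eqref{equation:c} has squared length $2h(x,y)$.

Let $\Delta(X,Y)$ be the difference of the two sides of~\eqref{equation:inner}, and let $u_1,\dots,u_n$ be an orthonormal basis. Then $\Delta(u_iu_j^T,u_{i'}u_{j'}^T)=0$ whenever $i\neq j$ and $i'\neq j'$. This follows from the definition of $G$ if $\{i,j\}=\{i',j'\}$, and from Lemma~\ref{lemma:basis} otherwise. Thus $\Delta(X,Y)=0$ whenever there is an orthonormal basis in which both $X$ and $Y$ have zero diagonal.

Now fix a basis and let $Y=u_1u_2^T$. Let $X=u_iu_i^T-u_ju_j^T$, where $i\neq j$ and $\{i,j\}\neq\{1,2\}$. Replacing $u_i$ and $u_j$ by $(u_i\pm u_j)/\sqrt2$ gives a basis in which both $X$ and $Y$ have zero diagonal, so $\Delta(X,Y)=0$. Since $n\geq3$, these matrices $X$ span the matrices of trace zero which are diagonal in the original basis. Hence $\Delta(X,Y)=0$ for every $X$ of trace zero. As the basis varies, the matrices $Y$ span all matrices of trace zero.
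\end{proof}

We can now compute the Gram matrix of $F$. Every $M_\alpha$ has trace $\sigma=\tr(A^kB)$. Let $X_\alpha=M_\alpha-\frac\sigma nI$, and define $\sigma'$ and $X'_\beta$ likewise from $A'$ and $B'$. Since $X'_\beta=(X'_{k-\beta})^T$, the two terms of~\eqref{equation:inner} make equal contributions when we put $X=X_\alpha$ and $Y=X'_\beta$ and sum over $\alpha$ and $\beta$. Lemmas~\ref{lemma:formula} and~\ref{lemma:inner}, together with~\eqref{equation:d}, give
\begin{align*}
\langle F(A,B),F(A',B')\rangle
&=\sum_{\alpha,\beta}G_{\alpha\beta}\,\tr\big(X_\alpha(X'_\beta)^T\big)+\frac{2k+1}{n}\,\sigma\sigma'\\
&=\sum_{\alpha,\beta}G_{\alpha\beta}\,\tr\big(M_\alpha(M'_\beta)^T\big),
\end{align*}
where the last step uses that the entries of $G$ sum to $2k+1$. By~\eqref{equation:QG}, the Gram matrix of $F$ is $Q(G)$. Together with Section~\ref{section:QG}, this proves all of Theorem~\ref{theorem:classification} except~\eqref{equation:rank}.

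\section{Proof of the statements on ranks}\label{section:ranks}

\subsection{The rank of $Q(G)$}

We identify vectors in $\R^{k+1}$ with binary forms of degree $k$. Because $G$ commutes with reversal, we can write $G=\sum_\nu g_\nu g_\nu^T$ with linearly independent forms $g_\nu$, of which $\rho_+$ are symmetric in $x,y$ and $\rho_-$ are antisymmetric. Then $Q(G)$ is the Gram matrix of the certificate listing all entries of the matrices $g_\nu[A,B]$. These matrices are symmetric or skew-symmetric according to the type of $g_\nu$. So the rank of $Q(G)$ is the rank of the linear map
\[
(X_\nu)\longmapsto\sum_\nu\tr\big(X_\nu^T\,g_\nu[A,B]\big),
\]
where $X_\nu$ is a constant matrix with the same symmetry as $g_\nu[A,B]$. The domain has dimension $\rho_+\binom{n+1}2+\rho_-\binom n2$.

Suppose $(X_\nu)$ is in the kernel. Evaluating at the pair of matrices in~\eqref{equation:c} gives $2\sum_\nu g_\nu(x,y)\,u^TX_\nu v=0$. So $u^TX_\nu v=0$ for all orthonormal $u,v$, and $X_\nu=\lambda_\nu I$, with $\lambda_\nu=0$ in the skew-symmetric case. The image of such a tuple is $\big(\sum_\nu\lambda_\nu g_\nu(1,1)\big)\tr(A^kB)$. Since $\sum_\nu g_\nu(1,1)^2=2k+1\neq0$, the kernel has dimension $\rho_+-1$. This proves~\eqref{equation:rank} and completes the proof of Theorem~\ref{theorem:classification}.

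\subsection{Gram matrices of least rank}

\begin{proof}[Proof of Corollary~\ref{corollary:ranks}]
(a) The form $h$ has distinct linear factors, so it is not a square, and every $G\in\mathcal G_k$ has rank at least $2$. Also $\rho_+\geq1$, since $h(1,1)\neq0$. If $G$ has rank at least $3$, then~\eqref{equation:rank} is at least $3\binom n2+n=n^2+\binom n2$.

For rank $2$ we follow the usual count for binary forms (see~\cite{CLR,CPSV}). If $G=g_1g_1^T+g_2g_2^T$, then $g=g_1+\ii g_2$ satisfies $g\bar g=h$. With $q$ as in Section~\ref{section:upper}, this means
\begin{equation}\label{equation:factors}
g=\varepsilon\prod_{j=1}^k\big(y-q^{\pm j}x\big),\qquad|\varepsilon|=1,
\end{equation}
for some choice of $k$ signs. Conversely, for any such $g$, the form $g(y,x)$ is $\bar g(x,y)$ times a constant of modulus~$1$. So the matrix $G$ built from $g$ is invariant under reversal and lies in $\mathcal G_k$. The forms $g$ and $\bar g$ are coprime, so $g(y,x)\neq\pm g(x,y)$. Hence $\rho_+=\rho_-=1$, and~\eqref{equation:rank} equals $n^2$.

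Two pairs $(g_1,g_2)$ give the same $G$ exactly when they differ by an orthogonal $2\times2$ matrix. Such a matrix changes $\varepsilon$ and possibly conjugates $g$, which reverses all $k$ signs. Thus there are $2^{k-1}=2^{m/2-2}$ matrices of rank $2$ in $\mathcal G_k$.

(b) Suppose $G$ is rational of rank $2$. Diagonalizing the quadratic form $G$ over $\Q$ gives $h=\lambda g\bar g$, where $\lambda\in\Q$ and $g$ has coefficients in an imaginary quadratic field $L$. Let $\ell$ be a prime dividing $m-1=2k+1$. The homogeneous cyclotomic polynomial $\Phi_\ell$ divides $h$. If it were irreducible over $L$, it would divide one of $g$ and $\bar g$, hence both, and $h$ would have a repeated factor. So $L$ is contained in the $\ell$th cyclotomic field. The only quadratic subfield of that field is $\Q\big(\sqrt{(-1)^{(\ell-1)/2}\ell}\big)$. Thus $\ell\equiv3\pmod4$ and $L=\Q(\sqrt{-\ell})$. In particular, $L$ determines $\ell$, so $m-1$ is a power of $\ell$.

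Conversely, let $m-1=\ell^e$ with $\ell\equiv3\pmod4$ prime. Then $h=\Phi_\ell\Phi_{\ell^2}\cdots\Phi_{\ell^e}$, and each factor splits into two conjugate factors over $\Q(\sqrt{-\ell})$. Choosing one from each pair gives a form $g$ as in~\eqref{equation:factors} with coefficients in that field. The entries of the resulting $G$ are real parts of elements of $\Q(\sqrt{-\ell})$, so they are rational.

(c) This follows from Theorem~\ref{theorem:classification} and~\eqref{equation:segment}, since $3\binom n2+2(n-1)+1=\frac12(3n^2+n-2)$ and the Gram matrix in~\cite{GK} has integer entries.
\end{proof}

\subsection{Remarks}

\subsubsection{The matrices of Green and Kim}

The certificate in~\cite{GK} has one block $U$ and $\binom n2$ copies of a block $R$. It is the point $s=0$ of~\eqref{equation:segment}. Indeed, for $i<j$ the monomials in the six blocks of their vector $z_{(i,j)}$ occur in the $(i,j)$-entries of $(BA^2,ABA,A^2B)$ with coefficient vectors
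\[
(1,1,1),\quad(1,1,0),\quad(0,1,1),\quad(0,1,0),\quad(0,0,1),\quad(1,0,0).
\]
The entries of $R$ are the inner products of these vectors with respect to $6G(0)$.

The block $U$ collects the terms of~\eqref{equation:all} with $i=j$. It is indexed by the monomials $a_{\{l,i\}}a_{\{l,j\}}b_{\{i,j\}}$. For $w\in\R^n$, let $Xw$ and $Yw$ be the coefficient vectors of $\sum_iw_i(A^2B)_{ii}$ and $\sum_iw_i(ABA)_{ii}$. Their entries at the monomial above are $w_i+w_j$ and $2w_l$, both halved when $i=j$. Comparison with the blocks in~\cite[Section 2.2]{GK} gives
\[
U=6XX^T+3XY^T+3YX^T+3YY^T.
\]
With $J$ the $n\times n$ matrix of ones, summing over the monomials gives
\[
X^TX=n(n-1)I+nJ,\qquad Y^TY=n(2n-1)I,\qquad X^TY=(2n-1)J.
\]
If $w$ is the vector of ones, then $Xw=Yw$ is an eigenvector of $U$ with eigenvalue $15n(2n-1)$. If $w\neq0$ has coordinate sum zero, then $Xw$ and $Yw$ are non-zero and orthogonal, and
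\[
UXw=n(n-1)(6Xw+3Yw),\qquad UYw=n(2n-1)(3Xw+3Yw).
\]
So each root $\lambda$ of $\lambda^2-3n(4n-3)\lambda+9n^2(n-1)(2n-1)$ has the $(n-1)$-dimensional space of eigenvectors
\[
3n(2n-1)\,Xw+\big(\lambda-6n(n-1)\big)Yw,\qquad\textstyle\sum_iw_i=0.
\]
The columns of $X$ and $Y$ span a space of dimension $2n-1$, so all remaining eigenvalues are zero. This confirms the characteristic polynomial conjectured in~\cite[Section 5.6]{GK} and supplies the eigenvectors asked for there.

\subsubsection{Other polynomials and other coefficients}

The lower bound of Theorem~\ref{theorem:main} also applies in the setting of~\cite{KMN}. Let $f$ be a convex real polynomial of degree $m\geq4$, so that $m$ is even, and let $P(A,B)$ be the coefficient of $t^2$ in $\tr(f(A+tB))$. Then $x^{m-2}P(A/x,B)$ is a polynomial in $x$ whose value at $x=0$ is a positive multiple of $p$. By Lemma~\ref{lemma:specialize}, the polynomial $P$ is not a sum of fewer than $n^2$ squares of real rational functions.

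Exchanging $A$ and $B$ carries Theorems~\ref{theorem:main} and~\ref{theorem:classification} to the coefficient of $t^{m-2}$. We have not determined the least number of squares for even $r$ with $4\leq r\leq m-4$, where the coefficient is quadratic in neither matrix. For $r=2$ and $n\geq3$, the first degree in which Corollary~\ref{corollary:ranks} leaves the least rank of a rational Gram matrix undetermined is $m=14$.

\end{document}
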